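# Communication Edges on Radial Grids: A Short Proof of the Exact Voltage Prediction Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Voltages on a radial grid depend on distant power injections, which a shallow message passing model cannot see. Wei et al. (2026) give an exact formula for the resulting error gap between the best linear predictor on the physical grid and a learner with ancestor links trained by gradient descent. We give a shorter proof for the same learner under the same assumptions. Local predictors form a linear subspace, and sensor noise rescales the target, so the effect of noise follows from the homogeneity of distance to a subspace. The optimal local predictor is never computed. The argument also covers linear architectures with fixed width or shared weights.

## 1 Introduction

Distribution feeders can be many hops deep, while a graph model moves information one hop per layer. The Mycelium model of Wei et al. (2026) adds communication edges to shorten these paths. Their Proposition 1 measures the benefit in an idealized linear setting, as an unexplained variance minus a decaying optimization error.

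Their proof solves the noisy local regression problem explicitly. It partitions the covariance at each bus, completes a square around a Schur complement, and exhibits the minimizer. It also constructs two separate communication schemes. The question addressed here is how much of this computation the result needs. The contributions are:

- **Scaling in place of optimization.** The noisy and noiseless local problems ask for the distances of two proportional matrices from one subspace. Comparing them takes one line.
- **One locality argument.** The same observation identifies all physical predictors and implements the learner.
- **Restricted architectures.** The proof applies to every class of linear predictors closed under positive scaling.

## 2 Related Work

**Communication in grid models.** The proposition and the learner are due to Wei et al. (2026), whose proof is the only earlier one we know. We retain their error decomposition, which we derive by direct expansion, and the standard diagonalization of gradient descent. Ravi (2026) bounds from below the number of hops needed for DC flow prediction. Teng and Lin (2026) give a conditional error bound for local AC predictors and study a global virtual node. These two locality bounds do not give an exact gap under sensor noise.

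**Regression with noisy inputs.** Input noise acts as a quadratic penalty (Bishop, 1995) and attenuates least squares coefficients; see Khani and Liang (2020, Section 3.1) for a summary. Equation (5) below is an instance of this classical calculation.

**Local and parallel computation.** Identifying rounds with neighborhood radius is standard in distributed computing (Linial, 1992), and Loukas (2020) applies this view to graph neural networks. Power-of-two links come from pointer doubling (Hillis and Steele, 1986). None of these tools is new, and we prove each in the form used. Our contribution is the shorter route to the proposition.

## 3 Task Overview and the Prediction Gap

### 3.1 The Prediction Task

Consider a tree on buses $0,\dots,N$ with root $0$, hop distance $d$, and depth $h\ge1$. Let $\mathcal P_i$ consist of the nonroot buses on the path from $0$ to $i$, including $i$. The branch entering bus $e$ has resistance $r_e$ and reactance $x_e$. Squared voltage magnitudes obey the LinDistFlow model (Baran and Wu, 1989):

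$$
\mathbf V^{\odot2}=2\mathbf R\mathbf p+2\mathbf X\mathbf q+V_0^2\mathbf 1,
\qquad
(R_{ij},X_{ij})=\sum_{e\in\mathcal P_i\cap\mathcal P_j}(r_e,x_e),
\tag{1}
$$

with $V_0$ constant. Write $\mathbf y$ for $\mathbf V^{\odot2}$ minus its mean, and $\mathbf z$ for the injections $(\mathbf p,\mathbf q)$ minus their mean. The covariance of $\mathbf z$ is $\boldsymbol\Sigma\succ0$. The measurements are $\widetilde{\mathbf z}=\mathbf z+\boldsymbol\varepsilon$, where $\boldsymbol\varepsilon$ is centered, independent of $\mathbf z$, and has covariance $\tau\boldsymbol\Sigma$ for some $\tau\ge0$. Bus $j$ initially holds only its own pair $\widetilde{\mathbf z}_j\in\mathbb R^2$.

As in Wei et al. (2026), a linear predictor is a matrix $\mathbf F\in\mathbb R^{N\times2N}$ acting on centered variables, with error

$$
\mathcal E(\mathbf F)=\mathbb E\|\mathbf F\widetilde{\mathbf z}-\mathbf y\|^2 .
$$

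Let $\mathbf F_{ij}\in\mathbb R^2$ be the coefficient of $\widetilde{\mathbf z}_j$ in output $i$. The voltage variation that true injections within $\ell$ hops leave linearly unexplained is

$$
C_\ell=\min_{\mathbf F\in\mathcal F_\ell}\mathbb E\|\mathbf F\mathbf z-\mathbf y\|^2,
\qquad
\mathcal F_\ell=\{\mathbf F:\mathbf F_{ij}=\mathbf 0\text{ whenever }d(i,j)>\ell\}.
\tag{2}
$$

### 3.2 Communication Edges

In one round, buses exchange linear messages with their neighbors and update their states linearly. Following the comparison class of Wei et al. (2026), messages may have any width, coefficients may depend on the bus, and the root may relay. Let $\mathcal E_{\rm P}^\star(\ell)$ be the least error achievable in at most $\ell$ rounds on the physical tree.

Put $K=\lceil\log_2h\rceil$. The *augmented graph* adds to the tree a bidirectional link from each bus to each of its nonroot ancestors at distance $2^k$, for $0\le k<K$.

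**Proposition 1 (Exact prediction gap; Wei et al., 2026).** *There is a linear learner $\mathbf w\mapsto\mathbf M(\mathbf w)$ whose predictions take $2K$ rounds on the augmented graph and whose loss $\mathcal L(\mathbf w)=\frac12\mathcal E(\mathbf M(\mathbf w))$ is quadratic with Hessian eigenvalues $\lambda_j>0$.*

*Run gradient descent (GD) from $\mathbf w^{(0)}=\mathbf 0$ with step size $\eta'=\eta/(1+\tau)$, where $\eta$ is the noiseless step size and $0<\eta'<2/\max_j\lambda_j$. Let $c_j$ be the coordinates of $\mathbf w^{(0)}$ minus the minimizer in an orthonormal eigenbasis, and put $\mathcal E_{\rm H}(n)=2\mathcal L(\mathbf w^{(n)})$. For all integers $n,\ell\ge0$,*

$$
\mathcal E_{\rm P}^\star(\ell)-\mathcal E_{\rm H}(n)
=\frac{C_\ell}{1+\tau}-\sum_j\lambda_j(1-\eta'\lambda_j)^{2n}c_j^2 .
\tag{3}
$$

*The gap is nondecreasing in $n$ with limit $C_\ell/(1+\tau)$, so it is eventually positive if $C_\ell>0$.*

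This includes the original range $n\ge1$, $\ell\ge2K$. Appendix A contains the full proof.

## 4 Comparison with the Original Proof

The two proofs use the same learner, so $\lambda_j$, $c_j$, and the GD iterates coincide. They differ in the following steps.

| Step | Wei et al. (2026) | This proof |
|---|---|---|
| Best local error | Covariance blocks, Schur complements, completed squares, explicit minimizer | Distance to a subspace is homogeneous |
| Effect of noise | Auxiliary residual, its orthogonality and variance | One expansion |
| Realizing local predictors | Nonbacktracking routing on the tree | Forward all measurements |
| Realizing the learner | Inverse incidence matrix and doubling product | The same forwarding, with binary expansion |
| Positive Hessian | Trace formula and invertible path factorization | One nonzero diagonal entry |

Two further details of the original appendix are the Schur complement formula for $C_\ell$ and an implementation with two numbers per message. Neither is needed for (3). We recover both after the proof.

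## 5 Conclusion

The exact gap follows from a locality observation, a scaling identity, and GD on a quadratic. The factor $1/(1+\tau)$ arises because local predictors are closed under scaling, and it requires no formula for the best one.

## A Learning with Ancestor Links

**Learner and norm.** The learner of Wei et al. (2026) is the centered form of (1) with a trainable pair $\mathbf w_e\in\mathbb R^2$ on each branch:

$$
\mathbf M(\mathbf w)_{ij}=\sum_{e\in\mathcal P_i\cap\mathcal P_j}\mathbf w_e .
\tag{4}
$$

Thus $\mathbf y=\mathbf M_*\mathbf z$, where $\mathbf M_*=\mathbf M(\mathbf w_*)$ and $\mathbf w_{*,e}=(2r_e,2x_e)$.

We measure matrices by $\|\mathbf F\|_\Sigma^2=\mathbb E\|\mathbf F\mathbf z\|^2$, which is a Euclidean norm because $\boldsymbol\Sigma\succ0$. In this norm, (2) reads $C_\ell=\operatorname{dist}(\mathbf M_*,\mathcal F_\ell)^2$.

**Proof of Proposition 1.**

*Locality.* On any graph, $\mathbf F$ is computable in $m$ rounds if and only if $\mathbf F_{ij}=\mathbf 0$ for all $i,j$ more than $m$ edges apart. The condition is necessary because information crosses one edge per round. For sufficiency, let every bus forward all the measurements it holds, which is a linear operation. After $m$ rounds, bus $i$ has every measurement within $m$ edges and applies row $i$ of $\mathbf F$.

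The physical predictors are therefore exactly $\mathcal F_\ell$. For the learner, $\mathbf M(\mathbf w)_{ij}\ne\mathbf 0$ requires some $e\in\mathcal P_i\cap\mathcal P_j$. Both $d(i,e)$ and $d(j,e)$ are less than $h\le2^K$. By binary expansion, each of $i,j$ reaches $e$ in at most $K$ ancestor links, so $2K$ rounds suffice.

*Scaling.* Put $t=1+\tau$ and $\nu=\tau\|\mathbf M_*\|_\Sigma^2/t$. The two terms of $\mathbf F\widetilde{\mathbf z}-\mathbf y=(\mathbf F-\mathbf M_*)\mathbf z+\mathbf F\boldsymbol\varepsilon$ are centered and uncorrelated, so

$$
\mathcal E(\mathbf F)
=\|\mathbf F-\mathbf M_*\|_\Sigma^2+\tau\|\mathbf F\|_\Sigma^2
=\nu+t\,\|\mathbf F-\mathbf M_*/t\|_\Sigma^2 .
\tag{5}
$$

Indeed, both expressions expand to $t\|\mathbf F\|_\Sigma^2-2\langle\mathbf F,\mathbf M_*\rangle_\Sigma+\|\mathbf M_*\|_\Sigma^2$. Dividing a point by $t$ divides its distance from a subspace by $t$. Hence

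$$
\mathcal E_{\rm P}^\star(\ell)=\nu+t\operatorname{dist}(\mathbf M_*/t,\mathcal F_\ell)^2=\nu+C_\ell/t .
\tag{6}
$$

*Descent.* Put $\mathbf u=\mathbf w-\mathbf w_*/t$. Since (4) is linear in $\mathbf w$, (5) gives

$$
2\mathcal L(\mathbf w)=\nu+t\|\mathbf M(\mathbf u)\|_\Sigma^2=\nu+\mathbf u^{\mathsf T}\mathbf H\mathbf u,
$$

where $\mathbf H$ is the Hessian of $\mathcal L$. If $\mathbf u\ne\mathbf 0$, choose $i$ nearest the root with $\mathbf u_i\ne\mathbf 0$. Then $\mathbf M(\mathbf u)_{ii}=\mathbf u_i\ne\mathbf 0$. So $\mathbf H\succ0$, and the minimizer is $\mathbf w_*/t$.

A GD step replaces $\mathbf u$ by $\mathbf u-\eta'\mathbf H\mathbf u$, multiplying its $j$th eigencoordinate by $1-\eta'\lambda_j$. Therefore

$$
\mathcal E_{\rm H}(n)=\nu+\sum_j\lambda_j(1-\eta'\lambda_j)^{2n}c_j^2 .
$$

Subtracting this from (6) gives (3). The sum is nonincreasing with limit zero because every $|1-\eta'\lambda_j|<1$. ∎

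**The Schur complement expression.** The usual least squares calculation, also recorded by Wei et al. (2026), shows that (2) agrees with their closed form. Fix a bus $i$. Let $\mathcal A$ index the injection coordinates within $\ell$ hops and $\mathcal U$ the others, and let $\mathbf m$ be row $i$ of $\mathbf M_*$. The vector

$$
\boldsymbol\zeta=\mathbf z_{\mathcal U}-\boldsymbol\Sigma_{\mathcal U\mathcal A}\boldsymbol\Sigma_{\mathcal A\mathcal A}^{-1}\mathbf z_{\mathcal A}
$$

is uncorrelated with $\mathbf z_{\mathcal A}$, and $y_i-\mathbf m_{\mathcal U}\boldsymbol\zeta$ is linear in $\mathbf z_{\mathcal A}$. The least squares residual of $y_i$ is thus $\mathbf m_{\mathcal U}\boldsymbol\zeta$. Bus $i$ contributes its variance

$$
\mathbf m_{\mathcal U}\bigl(\boldsymbol\Sigma_{\mathcal U\mathcal U}-\boldsymbol\Sigma_{\mathcal U\mathcal A}\boldsymbol\Sigma_{\mathcal A\mathcal A}^{-1}\boldsymbol\Sigma_{\mathcal A\mathcal U}\bigr)\mathbf m_{\mathcal U}^{\mathsf T}
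$$

to $C_\ell$, or zero if $\mathcal U$ is empty.

**Short messages.** The doubling schedule of Wei et al. (2026) evaluates (4) with at most two numbers per message. In round $k=0,\dots,K-1$, each bus sends its current pair up its link of length $2^k$, if present, and adds the pairs it receives to its own. Binary expansions are unique, so $\widetilde{\mathbf z}_j$ is counted exactly once at each $e\in\mathcal P_j$. Bus $e$ then forms the scalar $\mathbf w_e\cdot\sum_{j:e\in\mathcal P_j}\widetilde{\mathbf z}_j$. Repeating the $K$ rounds with the links reversed gives bus $i$ the sum of these scalars over $e\in\mathcal P_i$, which is $(\mathbf M(\mathbf w)\widetilde{\mathbf z})_i$.

**Positivity and sharpness.** As a squared distance to a subspace, $C_\ell$ is positive exactly when $\mathbf M_*\notin\mathcal F_\ell$. This means that $(R_{ij},X_{ij})\ne(0,0)$ for some pair with $d(i,j)>\ell$. If $\Pi$ denotes orthogonal projection onto $\mathcal F_\ell$, then (5) and Pythagoras give

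$$
\mathcal E(\mathbf F)=\mathcal E_{\rm P}^\star(\ell)+t\|\mathbf F-\Pi\mathbf M_*/t\|_\Sigma^2
\qquad(\mathbf F\in\mathcal F_\ell).
$$

So $\Pi\mathbf M_*/t$ is the unique best physical predictor.

**Dependence on the noise.** Relative to $\tau=0$, the Hessian is multiplied by $t$, while the initial parameter error and the step size are divided by $t$. The whole gap (3) is therefore its noiseless value divided by $1+\tau$, and its sign at each step is independent of $\tau$.

**Restricted architectures.** Let $\mathcal S$ be any nonempty set of linear predictors closed under multiplication by positive scalars. Examples include linear message passing networks with fixed width or shared weights and an unconstrained linear readout. Distance to $\mathcal S$ is still positively homogeneous, so (5) gives

$$
\inf_{\mathbf F\in\mathcal S}\mathcal E(\mathbf F)=\nu+\operatorname{dist}(\mathbf M_*,\mathcal S)^2/t .
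$$

Thus (3) holds with this infimum in place of $\mathcal E_{\rm P}^\star(\ell)$ and with $\operatorname{dist}(\mathbf M_*,\mathcal S)^2$ in place of $C_\ell$.

**Scope.** The hypotheses are those of Wei et al. (2026): exact LinDistFlow, measurements at every bus, noise covariance proportional to $\boldsymbol\Sigma$, noiseless targets, and GD on the population loss. No claim is made about nonlinear predictors or finite samples.
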